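# Sharper Reconstruction Bounds for DP-SGD under Poisson Subsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard bound on reconstruction attacks against DP-SGD, due to Hayes, Mahloujifar and Balle, compares output distributions two at a time. It therefore allows the evidence for different candidate records to be dependent in the most harmful way. We show that Poisson subsampling limits this dependence. For every finite prior and every error function, we bound attack success by an expression in which the likelihood ratios of the candidates are independent. For exact reconstruction, this determines the worst-case success after $T$ steps at sampling rate $q$ to within $2q\sqrt T$, uniformly in the prior, the noise level and the model. In a small-noise limit with three or more equally likely candidates, the answer is strictly below every bound that follows from the add/remove and replace-one trade-off curves. We also characterize the long-run limit at each fixed noise level, and prove that it is always strictly below the earlier bound.

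## 1 Introduction

A reconstruction attack uses the output of a training algorithm to recover one of its input records. Balle et al. (2022) formalized the attack for an adversary who knows the other records and holds a prior on the target. Hayes et al. (2023) bounded its success by the blow-up function of the mechanism, evaluated at the success probability $\kappa$ of the best blind guess. Their bound is used to calibrate the noise in DP-SGD (Kulynych et al., 2025), so any slack in it costs accuracy.

The attack of Hayes et al. comes close to their bound for large batches, but less close for small ones. In one experiment they report $0.32$ against $0.35$ at $q=0.99$, and $0.15$ against $0.20$ at $q=0.01$. This raises three questions. 1) Is the bound loose under subsampling? 2) If so, what is the true worst case? 3) Could pairwise privacy guarantees reveal it?

Our starting point is that one subsampled step cannot multiply a candidate's likelihood ratio by less than $1-q$. After a common rescaling, all the ratios move only upwards, and an attacker gains most when they move at different times. We turn this observation into the following results.

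- We prove a new reconstruction bound for all adaptive Poisson-subsampled mechanisms, finite priors and error functions (Theorem 4).
- We determine the worst-case probability of exact reconstruction to within $2q\sqrt T$, with a matching attack (Theorem 5). Trade-off curves cannot yield this value (Corollary 7).
- For DP-SGD at any fixed noise level, we characterize the long-run worst case and give an explicit bound strictly below the blow-up bound (Theorem 8).

## 2 Training Data Reconstruction under Subsampling

We first fix the threat model, then recall the bound we improve.

**Reconstruction robustness.** The adversary knows a dataset $D_-$. The target $Z$ equals $z_i$ with probability $\pi_i>0$, for $i=1,\dots,n$. A *ball* is a set $\{i:\rho(z_i,z)\le\eta\}$, where $\rho$ is the error function and $z$ is a guess. Let $\kappa$ be the largest prior mass of a ball. We assume $0<\kappa<1$. *Exact reconstruction* is the case in which the nonempty balls are the singletons.

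**Definition 1** (Balle et al., 2022). A mechanism $M$ is $(\eta,\gamma)$-ReRo if $\mathbb P[\rho(Z,R(M(D_-\cup\{Z\})))\le\eta]\le\gamma$ for all $D_-$ and all attacks $R$.

**Subsampled mechanisms and DP-SGD.** Our general results use only the following structure. Unless stated otherwise, $0<q<1$.

**Definition 2.** Let $\xi\ge0$ be a random variable with mean one. A mechanism that releases $T$ successive outputs is *$(q,\xi)$-subsampled* if the following holds for every $D_-$ and every history $h$. The next output has law $Q_h$ without the target, and law $(1-q)Q_h+qP_{h,z}$ with target $z$. Moreover, $P_{h,z}$ has a density $\xi_{h,z}$ with respect to $Q_h$, and
$$\mathbb E_{Q_h}(\xi_{h,z}-\lambda)_+\le\mathbb E(\xi-\lambda)_+\qquad\text{for all }\lambda\ge0.\tag{1}$$

Condition (1) is the usual dominating-pair condition (Zhu et al., 2022), imposed before subsampling.

Consider DP-SGD (Abadi et al., 2016) with clipping norm $1$, noise multiplier $\sigma$ and all noisy gradients released. Put $s=\sigma^{-2}$. Each pair $(P_{h,z},Q_h)$ is a post-processing of two Gaussians of covariance $\sigma^2I$ whose means are at distance at most $1$. So DP-SGD is $(q,\xi)$-subsampled with $\xi=e^{\sqrt sG-s/2}$. Throughout, $G$ is standard normal, with density $\varphi$ and distribution function $\Phi$.

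**Gradient rules.** Revealing which records of $D_-$ were sampled can only help the adversary. After subtracting their gradients, the adversary sees $b_tg_{t,i}+\mathcal N(0,\sigma^2I)$ at step $t$ when $Z=z_i$. Here $b_t\sim\mathrm{Bernoulli}(q)$, and $\|g_{t,i}\|\le1$. Once we condition on the initialization and the revealed batches, $g_{t,i}$ is a function of the earlier observations.

We call any such family of measurable functions, in any dimension, a *gradient rule*. Worst cases for DP-SGD are taken over gradient rules, the class covered by the analysis of Hayes et al. Our explicit attacks use constant rules, which arise from linear training losses.

**The blow-up bound.** Let
$$L=\prod_{t=1}^T(1-q+q\xi_t),$$
where the $\xi_t$ are independent copies of $\xi$. Theorem 2 of Hayes et al. (2023) and its corollary show that DP-SGD is $(\eta,\mathcal B_\kappa)$-ReRo. By the Neyman–Pearson lemma, their bound can be written as
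$$\mathcal B_\kappa=\int_0^\infty\min\{\kappa,\mathbb P[L>y]\}\,dy.\tag{2}$$

## 3 Bounding Reconstruction beyond Pairwise Guarantees

We now bound attack success using the joint law of all $n$ likelihood ratios. Proofs are in Appendix B.

### 3.1 The payoff of an attack

Choose weights $c_i$ in one of two ways:

- $c_i=\pi_i/\kappa$, which is allowed for every error function;
- $c_i=1$, which is allowed for exact reconstruction.

In both cases each ball has weight at most $1$, and $\sum_ic_i>1$. For $x\in[0,\infty)^n$ define
$$F(x)=\max\Big\{\sum_i\pi_ix_iy_i:\ y\in[0,1]^n,\ \sum_ic_iy_i\le1\Big\}.$$
Note that $F(\mathbf 1)=\kappa$. Let $X_i(k)$ be the likelihood ratio of the first $k$ outputs with target $z_i$, relative to no target. Expectations involving $X$ are taken with no target present.

**Lemma 3.** Every attack succeeds with probability at most $\mathbb EF(X(T))$. For exact reconstruction with $c_i=1$, the Bayes attack attains this value.

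Let $L_1,\dots,L_n$ be independent copies of $L$, and put $N(\lambda)=\sum_ic_i\mathbb I[\pi_iL_i>c_i\lambda]$. We will compare
$$\gamma^{\rm pair}=\int_0^\infty\min\{1,\mathbb EN(\lambda)\}\,d\lambda,
\qquad
\gamma^{\perp}=\int_0^\infty\mathbb E\min\{1,N(\lambda)\}\,d\lambda.\tag{3}$$
For $c_i=\pi_i/\kappa$, the first quantity is exactly $\mathcal B_\kappa$. For $c_i=1$, it is the analogue that uses the whole prior. The second quantity equals $\mathbb EF(L_1,\dots,L_n)$, by (6) below.

Jensen's inequality gives $\gamma^\perp\le\gamma^{\rm pair}$, and for DP-SGD the inequality is strict. Indeed, $L$ then has a continuous, unbounded law. So $N(\lambda)$ is nonconstant at a point where its mean is $1$, and both integrands are continuous there.

### 3.2 Reconstruction robustness of subsampled mechanisms

For $t>0$, let $K_t\sim\mathrm{Poisson}((1-q)t)$ be independent of the $\xi_k$. Define
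$$\Lambda(t)=e^{-qt}\prod_{k=1}^{K_t}\Big(1+\frac{q\,\xi_k}{1-q}\Big),
\qquad
\Psi(t)=\mathbb EF(\Lambda_1(t),\dots,\Lambda_n(t)),$$
where the $\Lambda_i(t)$ are *independent* copies of $\Lambda(t)$.

**Theorem 4.** For every $t>0$, every $(q,\xi)$-subsampled mechanism with $T$ steps is $(\eta,\gamma_t)$-ReRo, where
$$\gamma_t=\kappa+\frac{\Psi(t)-\kappa}{\mathbb P[\mathrm{Poisson}(t)\ge T]}.$$

The theorem assumes no independence between the candidates. Their gradients may be arbitrarily aligned and may depend on the whole history.

**Computing the bound.** Taking $t$ a few multiples of $\sqrt T$ above $T$ makes the denominator close to one. The variable $\log\Lambda(t)$ is a shifted compound Poisson variable, so its law can be computed by a one-dimensional Fourier transform. For $c_i=1$, this law gives
$$\Psi(t)=\int_0^\infty\Big(1-\prod_i\mathbb P[\pi_i\Lambda(t)\le\lambda]\Big)\,d\lambda.$$

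### 3.3 A matching prior-aware attack

**Theorem 5.** Every $(q,\xi)$-subsampled mechanism with $T$ steps is $(\eta,\gamma^\perp+2q\sqrt T)$-ReRo. For exact reconstruction, the worst-case success probability $\gamma^*$ over these mechanisms satisfies
$$\mathbb E\max_i\pi_iL_i\ \le\ \gamma^*\ \le\ \mathbb E\max_i\pi_iL_i+2q\sqrt T.\tag{4}$$
The same inequalities hold for DP-SGD at every noise multiplier. There the Bayes attack attains the lower bound when the candidates have orthonormal gradients.

Thus, up to $2q\sqrt T$, the expectation in the blow-up bound can be moved outside the minimum in (3). The error does not depend on $n$, $\pi$, $\sigma$ or the dimension. It vanishes under a sign condition on the gradients.

**Proposition 6.** Suppose that $\langle g_{t,i},g_{t,j}\rangle\ge0$ for all $i,j,t$ and all histories. Then DP-SGD is $(\eta,\gamma^\perp)$-ReRo for all $T$, $\sigma$ and $q\in(0,1]$.

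The condition holds, for example, when a softmax layer is trained with cross-entropy on nonnegative features and the candidates share a label.

**Remark.** Theorems 4 and 5 also cover the recovery of a secret with $n$ possible values, under an arbitrary prior on records. Given the secret and the history, $P_{h,z}$ is replaced by a mixture over $z$. This mixture satisfies (1) by convexity.

## 4 Evaluation of the Bounds

We measure the improvement in two limits, where the likelihood ratios become lognormal.

### 4.1 Effect of the prior size at small noise

For $v>0$, define
$$p_n=\int\varphi(x)\,\Phi(x+\sqrt v)^{n-1}dx,
\qquad
b_n=\Phi\big(\sqrt v+\Phi^{-1}(1/n)\big).$$
Let $r_n$ be the unique solution of
$$r=\Phi\Big(\sqrt{2v}+\Phi^{-1}\Big(\frac{1-r}{n-1}\Big)\Big).$$
This is the replace-one bound of Mahloujifar et al. (2025) for a Gaussian trade-off curve with parameter $\sqrt{2v}$.

**Corollary 7.** Consider exact reconstruction against DP-SGD, with a uniform prior on $n\ge2$ points. Suppose that
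$$s\to\infty,\qquad q^2T(e^s-1)\to v,\qquad q^3Te^{3s}\to0.$$
For example, take $q=T^{-3/5}$ and $e^s=1+vT^{1/5}$.

(a) The worst-case success tends to $p_n$, while $\mathcal B_\kappa\to b_n>p_n$.

(b) Any bound that uses only the add/remove and replace-one trade-off curves of DP-SGD for the target record has limit inferior at least $\min\{b_n,r_n\}$. For $n\ge3$, this is strictly larger than $p_n$.

At $v=1$ the rounded values are:

| $n$ | Blow-up bound $b_n$ | Replace-one bound $r_n$ | True worst case $p_n$ |
|---|---|---|---|
| 2 | 0.841 | 0.760 | **0.760** |
| 3 | 0.715 | 0.670 | **0.634** |
| 10 | 0.389 | 0.448 | **0.341** |

With ten candidates and a tolerated risk of $0.341$, the correct value permits about 30% more steps than the blow-up bound.

### 4.2 Effect of the noise multiplier

We now keep $\sigma$ fixed and let $T\to\infty$ with $q\sqrt T\to m\in(0,\infty)$. This is the central limit regime of Bu et al. (2020). Put $v=m^2(e^s-1)$.

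For an $n\times n$ correlation matrix $\Sigma$, let $K(\Sigma)_{ij}=m^2(e^{s\Sigma_{ij}}-1)$. Define
$$\gamma_\infty=\sup\ \mathbb EF\big(e^{M_1-v/2},\dots,e^{M_n-v/2}\big),
\qquad M=\int_0^1K(\Sigma_t)^{1/2}\,dB_t.\tag{5}$$
Here $B$ is a Brownian motion in $\mathbb R^n$, and the supremum is over progressively measurable correlation matrices $\Sigma_t$.

To bound (5) explicitly, let $\zeta_\beta$ have $n$ independent coordinates distributed as $e^{\sqrt\beta G-\beta/2}$. Write $\circ$ for the coordinatewise product, and set
$$V(\alpha,x)=\min_{\lambda\ge0}\Big\{\lambda+\sum_i\mathbb E\big(\pi_ix_ie^{\sqrt\alpha G-\alpha/2}-c_i\lambda\big)_+\Big\},
\qquad U(\alpha,\beta)=\mathbb EV(\alpha,\zeta_\beta).$$
In $U(\alpha,\beta)$, a part $\beta$ of the variance is independent across candidates, and only the part $\alpha$ may be coupled adversarially.

**Theorem 8.** Fix $\sigma$, $\pi$ and $\rho$, and put $\beta_k=m^2(e^s-e^{-s/(k-1)})$. In the limit above:

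(a) DP-SGD is $(\eta,\gamma_\infty+o(1))$-ReRo. For exact reconstruction with $c_i=1$, the worst-case success converges to $\gamma_\infty$.

(b) $U(0,\beta_n)\le\gamma_\infty\le\min\{U(0,\beta_2),\ U(m^2s,\,v-m^2s)\}$.

(c) $U(m^2s,\,v-m^2s)<U(v,0)=\lim\gamma^{\rm pair}$.

(d) The bound of Theorem 4 with $t=T+T^{2/3}$ converges to $U(0,m^2e^s)$.

By (a)–(c) with $c_i=\pi_i/\kappa$, the blow-up bound stays a positive distance above the truth at every fixed noise level. This holds for every finite prior and every error function.

For exact reconstruction, the new bounds are close to optimal. Since $\beta_2/\beta_n\le1+e^{-s}$, the bound in (b) is tight up to that factor in the number of steps. By (d), Theorem 4 is tight up to a factor $1/(1-e^{-s})$. Both factors are below $1.02$ at $\sigma=1/2$. At that noise level, with ten equally likely candidates and $v=1$, the worst case lies between $0.340$ and $0.345$. The blow-up bound is $0.389$.

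The order $q\sqrt T$ in (4) cannot be improved uniformly. For two equally likely candidates, (b) shows that
$$\gamma^*-\gamma^\perp\to\Phi\big(m\sqrt{\sinh s}\big)-\Phi\big(m\sqrt{(e^s-1)/2}\big),$$
which is of order $m$ as $m\to0$.

## 5 Conclusion

Poisson subsampling constrains the joint law of the evidence for competing candidates, and trade-off curves do not record this constraint. Using it lowers the reconstruction bound for DP-SGD. For exact reconstruction, it gives the worst case whenever $q\sqrt T\to0$.

The improvement has limits. Theorem 4 can exceed the blow-up bound when $\sigma$ is large, so the smaller of the two should be used. We have no closed form for $\gamma_\infty$ when $n\ge3$. Finally, some information beyond $\kappa$ is necessary. If the prior is uniform and the attacker may list any $k$ candidates, orthonormal gradients attain $\gamma^\perp$. By the law of large numbers, this tends to $\mathcal B_\kappa$ as $n\to\infty$ with $k/n\to\kappa$.

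## Appendix A. Discussion of related work

**DP and reconstruction.** The closest work is Hayes et al. (2023), who also describe the likelihood attack used in our lower bounds. Kaissis et al. (2023) and Kulynych et al. (2025) develop their bound in terms of $f$-DP. Mahloujifar et al. (2025) sharpen it under replace-one adjacency, and Swanberg et al. (2025) treat nonuniform priors and several targets. These bounds take a trade-off curve as input, so Corollary 7(b) applies to them. Cherubin et al. (2024) analyze DP-SGD through pairs of candidates. We claim no improvement over replace-one analyses when $n=2$. Cairney-Leeming et al. (2026) study a different question, namely how the required privacy budget scales with the data dimension.

**Signal design.** With one full-batch step and a uniform prior, finding the worst gradients is the weak simplex problem, resolved by Mulgund (2026). That theorem covers neither adaptivity nor subsampling. The common Gaussian shift in our proof of Theorem 8(b) is a classical device from this literature.

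**Dependence and submodularity.** The minimization defining $V$ is the bound of Lai and Robbins (1976) for arbitrarily dependent variables, with weights. The comparison in (3) is an instance of the correlation gap (Agrawal et al., 2012). Poisson clocks were used to compare extensions of submodular functions by Calinescu et al. (2007), and Bäuerle et al. (2008) compare Lévy processes through their jump measures. Lemma 9 adapts these ideas to the likelihood ratios of an adaptive mechanism.

## Appendix B. Proofs

We first record some properties of $F$. We have
$$F(x)=\min_{\lambda\ge0}\Big\{\lambda+\sum_i(\pi_ix_i-c_i\lambda)_+\Big\}
=\int_0^\infty\min\Big\{1,\sum_ic_i\mathbb I[\pi_ix_i>c_i\lambda]\Big\}\,d\lambda.\tag{6}$$
The first equality is linear programming duality. The second follows from
$$\min_{\lambda\ge0}\Big\{\lambda+\int_\lambda^\infty g\Big\}=\int_0^\infty\min\{1,g\},$$
which holds for nonincreasing integrable $g\ge0$. The same identity gives
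$$\gamma^{\rm pair}=\min_{\lambda\ge0}\Big\{\lambda+\sum_i\mathbb E(\pi_iL-c_i\lambda)_+\Big\}.\tag{7}$$

By its definition, $F$ is convex, nondecreasing and positively homogeneous. It is $\pi_i$-Lipschitz in $x_i$, and $F(x)\le\sum_i\pi_ix_i$.

The integrand in (6) is a concave function of a sum of nondecreasing functions of single coordinates. Hence $F$ is submodular, and
$$F(x+u)-F(x)\le\sum_i\big[F(x+u_ie_i)-F(x)\big]\qquad\text{for all }u\in[0,\infty)^n.\tag{8}$$

### B.1 Proof of Lemma 3

Let $y_i$ indicate whether the attack's guess is within error $\eta$ of $z_i$. By a change of measure, the success probability is $\mathbb E\sum_i\pi_iX_i(T)y_i$. The vector $y$ is the indicator of a ball, so it is feasible in the definition of $F$. If $c_i=1$, then $F(x)=\max_i\pi_ix_i$, and guessing a maximizing index gives equality. ∎

### B.2 Proof of Theorem 4

Write $X_i(k+1)=X_i(k)(1-q+q\xi_{k+1,i})$, where $\xi_{k+1,i}$ is the density in Definition 2. Extend the process beyond step $T$ by setting $\xi_{k,i}=1$. This still satisfies (1), by Jensen's inequality. Since all means equal one, (1) implies
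$$\mathbb E[f(\xi_{k+1,i})\mid\text{past}]\le\mathbb Ef(\xi)\qquad\text{for convex Lipschitz }f.\tag{9}$$

Put $S_k=\mathbb EF(X(k))$, so that $S_0=\kappa$. As $X$ is a martingale and $F$ is convex, $S_k$ is nondecreasing.

**Lemma 9.** If $N_t\sim\mathrm{Poisson}(t)$, then $\mathbb ES_{N_t}\le\Psi(t)$.

*Proof.* Let $u=q\xi/(1-q)$. Let $J_1,\dots,J_n$ be independent processes started at $1$. Each is multiplied by a fresh copy of $1+u$ at the times of its own Poisson process of rate $1-q$. Then $\mathbb EJ_i(t)=e^{qt}$, and $e^{-qt}J_i(t)$ has the law of $\Lambda(t)$.

Define $H_t(x)=\mathbb EF(x\circ J(t))$. This function is convex, positively homogeneous and Lipschitz, and it inherits (8). Also $H_t(\mathbf 1)=e^{qt}\Psi(t)$. Conditioning on the first jump gives the backward equation
$$\partial_tH_t(x)=(1-q)\sum_i\mathbb E\big[H_t(x+ux_ie_i)-H_t(x)\big].\tag{10}$$
In particular, $0\le\partial_tH_t(x)\le qe^{qt}\sum_i\pi_ix_i$. This justifies differentiating under the expectation below.

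Condition on the first $k$ outputs. Put $x=X(k)$ and $u_i=q\xi_{k+1,i}/(1-q)\ge0$. Homogeneity and (8) give
$$H_t(X(k+1))=(1-q)\,H_t\Big(x+\sum_iu_ix_ie_i\Big)
\le(1-q)H_t(x)+(1-q)\sum_i\big[H_t(x+u_ix_ie_i)-H_t(x)\big].$$
The $i$-th summand is a convex Lipschitz function of $\xi_{k+1,i}$ alone. By (9) and (10),
$$\mathbb E[H_t(X(k+1))\mid\text{past}]\le(1-q)H_t(x)+\partial_tH_t(x).$$

Now set $f_k(t)=e^{(1-q)t}\,\mathbb EH_t(X(k))$. The last inequality says that $f_k'\ge f_{k+1}$. We also have $f_k\ge0$ and $f_k(0)=S_k$. Repeated integration gives
$$e^t\Psi(t)=f_0(t)\ge\sum_{k=0}^{r}S_k\frac{t^k}{k!}\qquad\text{for every }r.$$
Letting $r\to\infty$ proves the lemma. ∎

Since $S_k$ is nondecreasing,
$$\Psi(t)\ge\mathbb ES_{N_t}\ge\kappa+(S_T-\kappa)\,\mathbb P[N_t\ge T].$$
Thus $S_T\le\gamma_t$, and Lemma 3 completes the proof. ∎

### B.3 Proof of Theorem 5

**From $S_T$ to $\Psi(T)$.** Convexity and the bound $F(x)\le\sum_i\pi_ix_i$ give $S_{k+1}\le(1-q)S_k+q\le S_k+q$. For $N\sim\mathrm{Poisson}(T)$,
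$$\mathbb E(T-N)_+=\mathbb E(N-T)_+=\tfrac12\mathbb E|N-T|\le\tfrac12\sqrt T.$$
So Lemma 9 yields
$$S_T\le\mathbb ES_N+q\,\mathbb E(T-N)_+\le\Psi(T)+\tfrac12q\sqrt T.\tag{11}$$

**From $\Lambda(T)$ to $L$.** Let $L^{(k)}=\prod_{j\le k}(1-q+q\xi_j)$ and $K=K_T$. Then
$$\Lambda(T)=r(K)L^{(K)},\qquad r(k)=e^{-qT}(1-q)^{-k}.$$
The function $r$ is the likelihood ratio of $\mathrm{Poisson}(T)$ to $\mathrm{Poisson}((1-q)T)$. Since $\mathbb E[L^{(K)}\mid K]=1$, for every $\lambda\ge0$ we have
$$\mathbb E(\Lambda(T)-\lambda)_+\le\mathbb E(L^{(K)}-\lambda)_++\mathbb E(r(K)-1)_+.$$

The last term is the total variation distance between the two Poisson laws. The relative entropy of $\mathrm{Poisson}((1-q)T)$ with respect to $\mathrm{Poisson}(T)$ is
$$T\,[q+(1-q)\log(1-q)]\le q^2T.$$
Pinsker's inequality therefore bounds that term by $q\sqrt{T/2}$.

For the first term, $k\mapsto\mathbb E(L^{(k)}-\lambda)_+$ is nondecreasing by Jensen's inequality. Its increments are at most $q$, because $L^{(k+1)}\le L^{(k)}+qL^{(k)}\xi_{k+1}$. Also $K$ is stochastically smaller than $N$, so $\mathbb E(K-T)_+\le\sqrt T/2$. Altogether,
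$$\mathbb E(\Lambda(T)-\lambda)_+\le\mathbb E(L-\lambda)_++\varepsilon,
\qquad\varepsilon=\big(\tfrac12+\tfrac1{\sqrt2}\big)q\sqrt T.\tag{12}$$

**Replacing the coordinates.** As a function of $x_i$ alone, $F$ is convex and nondecreasing, with slope at most $\pi_i$. It therefore equals a constant plus $\int(x_i-\lambda)_+\,\omega(d\lambda)$, for a measure $\omega$ on $[0,\infty)$ of mass at most $\pi_i$.

By (12) and independence, replacing $\Lambda_i(T)$ with $L_i$ lowers the expectation of $F$ by at most $\pi_i\varepsilon$. Doing so for each $i$ gives $\Psi(T)\le\gamma^\perp+\varepsilon$. With (11),
$$S_T\le\gamma^\perp+\big(1+\tfrac1{\sqrt2}\big)q\sqrt T\le\gamma^\perp+2q\sqrt T.$$

**The lower bound.** Let $Q$ be the law of $n$ independent copies of $\xi$. Let $P_i$ have the $i$-th coordinate as its density with respect to $Q$. The mechanism that uses these laws at every step is $(q,\xi)$-subsampled, and its ratios $X_i(T)$ are independent copies of $L$. By Lemma 3, the Bayes attack succeeds with probability $\mathbb E\max_i\pi_iL_i$. For DP-SGD, the constant rule $g_{t,i}=e_i\in\mathbb R^n$ gives the same joint law of likelihood ratios. ∎

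### B.4 Proof of Proposition 6

We first make a reduction that is also used in B.6. Give each candidate its own extra coordinate, and use it to bring the norm of $g_{t,i}$ up to $1$. Inner products between distinct candidates are unchanged. The original observations remain available, so $\mathbb EF(X(T))$ cannot decrease, by Jensen's inequality. We may therefore assume that, given the past,
$$\xi_{t,i}=e^{\sqrt sG_{t,i}-s/2},\qquad G_t\sim\mathcal N(0,\Sigma_t),\tag{13}$$
where the Gram matrix $\Sigma_t$ of the gradients is a correlation matrix.

We use the following form of Slepian's comparison (Müller and Scarsini, 2000). Suppose two Gaussian vectors have the same marginals, and each covariance of the first is at least the corresponding covariance of the second. Then every integrable submodular function has an expectation under the first that is at most its expectation under the second.

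Let $F_k(x)=\mathbb EF(x_1L_1^{(k)},\dots,x_nL_n^{(k)})$, with independent copies of $L^{(k)}$. The function $F_k$ is submodular, and it remains so after an increasing change of each coordinate. Comparing $\Sigma_t$ with $I$ gives
$$\mathbb E[F_k(X(t))\mid\text{past}]\le F_{k+1}(X(t-1)).$$
By induction, $\mathbb EF(X(T))\le F_T(\mathbf 1)=\gamma^\perp$. ∎

### B.5 Proof of Corollary 7

Let $\Delta_t=q(\xi_t-1)$. These variables are centered and i.i.d., with $\sum_t\mathbb E\Delta_t^2\to v$ and $\sum_t\mathbb E|\Delta_t|^3\to0$. Hence $\sum_t\Delta_t$ converges in law to $\mathcal N(0,v)$. In probability, $\sum_t\Delta_t^2\to v$ and $\max_t|\Delta_t|\to0$. Taylor expansion gives
$$\log L=\sum_t\Delta_t-v/2+o_{\mathbb P}(1).\tag{14}$$
So $L$ converges in law to $e^{\sqrt vG-v/2}$. All these variables are nonnegative with mean one, so under a suitable coupling the convergence holds in $L^1$.

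**(a)** It follows that $\gamma^\perp\to p_n$ and $\mathcal B_\kappa\to b_n$. Since $s\to\infty$, we have $q\sqrt T\to0$. Theorem 5 then gives $\gamma^*\to p_n$.

For strictness, consider the laws $\nu_0=\mathcal N(0,I)$ and $\nu_i=\mathcal N(\sqrt v\,e_i,I)$ on $\mathbb R^n$. Let $A$ be the event that the first coordinate is the largest. Then
$$\nu_1(A)=p_n,\qquad\nu_0(A)=\frac1n,\qquad\nu_2(A)=\frac{1-p_n}{n-1}.$$
The most powerful tests of $\nu_0$ against $\nu_1$ are, up to null sets, the half-spaces $\{x_1>a\}$. The set $A$ is not one of them, so $p_n<b_n$.

**(b)** For $n\ge3$, the set $A$ is not a half-space $\{x_1-x_2>a\}$ either. So $p_n$ is strictly less than the right side of the equation defining $r_n$, evaluated at $p_n$. That right side is decreasing, so $p_n<r_n$.

Fix $a\in(1/n,\min\{b_n,r_n\})$ and put $a'=(1-a)/(n-1)$. Consider the mechanism that reports the target's index with probability $a$ and each other index with probability $a'$. With no target, it reports a uniform index. It can be attacked with success $a$.

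Allowing randomized tests, its blow-up curves are piecewise linear. For a candidate against no target, the only interior vertex is $(1/n,a)$. For two candidates, the interior vertices are $(a',a)$ and $(1-a,1-a')$. By the choice of $a$, these vertices lie strictly below the Gaussian blow-up curves with parameters $\sqrt v$ and $\sqrt{2v}$, respectively.

The corresponding curves of DP-SGD with orthonormal gradients are concave. They converge pointwise to those Gaussian curves, because $(L_1,L_2)$ converges in $L^1$. So our mechanism eventually satisfies both guarantees of DP-SGD. The reverse add/remove comparison follows by inverting the curves. Any bound that uses only these guarantees is therefore eventually at least $a$. Let $a$ increase to $\min\{b_n,r_n\}$. ∎

### B.6 Proof of Theorem 8

We use the central limit theorem of Peng (2008), with the representation of its limit given by Denis et al. (2011).

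**Fact.** Let $\Sigma\mapsto P_\Sigma$ be a weakly continuous family of centered laws on $\mathbb R^n$, indexed by a compact set. Suppose that $P_\Sigma$ has covariance $K(\Sigma)$ and that the moments of each order are uniformly bounded. Consider adapted sequences in which $Y_t$ has conditional law $P_{\Sigma_t}$, with $\Sigma_t$ determined by the past. Then, for every bounded Lipschitz $f$,
$$\sup\ \mathbb Ef\Big(T^{-1/2}\sum_{t=1}^TY_t\Big)\ \longrightarrow\ \sup\ \mathbb Ef\Big(\int_0^1K(\Sigma_t)^{1/2}dB_t\Big).$$
The first supremum is over such sequences, and the second is over progressively measurable controls.

**(a)** Assume (13), and put $Y_{t,i}=m(\xi_{t,i}-1)$. The conditional covariance of $Y_t$ is $K(\Sigma_t)$. Conversely, every choice of $\Sigma_t$ as a function of the past is realized by the gradient rule given by the columns of $\Sigma_t^{1/2}$.

For each fixed $i$, the sequence $(\xi_{t,i})_t$ is i.i.d., with a law that does not depend on the rule. So (14) holds uniformly over rules:
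$$\log X_i(T)=T^{-1/2}\sum_tY_{t,i}-v/2+o_{\mathbb P}(1).$$

Apply the Fact to $f(y)=\min\{C,F(e^{y_1-v/2},\dots,e^{y_n-v/2})\}$. This function is $C$-Lipschitz in the maximum norm, because $F$ is monotone and homogeneous. Removing the truncation changes the expectation by at most
$$\mathbb EF(X(T))^2/C\le\mathbb EL^2/C\le e^{q^2T(e^s-1)}/C.$$
In the limiting problem it changes the expectation by at most $e^v/C$. Letting $T\to\infty$ and then $C\to\infty$ shows that $\sup\mathbb EF(X(T))\to\gamma_\infty$. Lemma 3 gives (a).

**(b), lower bound.** Take the constant matrix $\Sigma$ with off-diagonal entries $-1/(n-1)$. Add to every $M_i$ the same independent centered Gaussian of variance $\beta_n-v=m^2(1-e^{-s/(n-1)})$. The resulting coordinates are independent, with variance $\beta_n$. By homogeneity, the expectation in (5) equals $\mathbb EF(\zeta_{\beta_n})$. This is $U(0,\beta_n)$, since $V(0,\cdot)=F$ by (6).

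**(b), upper bounds.** We show that $\gamma_\infty\le U(\alpha,\beta)$ whenever $\alpha,\beta>0$ satisfy
$$m^2(e^s-e^{sr})\le\beta+\alpha(1-r)\qquad\text{for all }r\in[-1,1].\tag{15}$$
Since $e^{sr}\ge1+sr$, the pair $(m^2s,\,v-m^2s)$ qualifies. So does $(\alpha,\beta_2)$ for every $\alpha>0$. Letting $\alpha\downarrow0$ gives the other upper bound, by dominated convergence.

*Derivatives of $V$.* For $\tau>0$ and $x\in(0,\infty)^n$, put
$$d_i=\frac{\log(\pi_ix_i/(c_i\lambda))-\tau/2}{\sqrt\tau}.$$
The objective defining $V(\tau,x)$ equals
$$\lambda+\sum_i\big[\pi_ix_i\Phi(d_i+\sqrt\tau)-c_i\lambda\Phi(d_i)\big].$$
Its derivative in $\lambda$ is $1-\sum_ic_i\Phi(d_i)$, which increases strictly from $1-\sum_ic_i<0$ to $1$. So the minimizer is unique, and it is smooth by the implicit function theorem. At the minimizer, set
$$a_i=\frac{\pi_ix_i\varphi(d_i+\sqrt\tau)}{\sqrt\tau}=\frac{c_i\lambda\varphi(d_i)}{\sqrt\tau},
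\qquad A=\sum_ia_i,\qquad w_{ij}=\frac{a_ia_j}{A}.$$

The envelope theorem gives $\partial_iV=\pi_i\Phi(d_i+\sqrt\tau)$ and $\partial_\tau V=A/2$. Differentiating $\sum_ic_i\Phi(d_i)=1$ gives $x_j\partial_j\log\lambda=a_j/A$. Therefore
$$x_ix_j\partial_{ij}V=a_i\mathbb I[i=j]-w_{ij}.$$
For any symmetric matrix $K$, it follows that
$$\frac12\sum_{i,j}K_{ij}x_ix_j\partial_{ij}V=\frac12\sum_{i<j}w_{ij}(K_{ii}+K_{jj}-2K_{ij}).\tag{16}$$

For a correlation matrix $\Sigma$, positive semidefiniteness gives
$$\sum_{i<j}w_{ij}(1-\Sigma_{ij})=\frac12\Big(A-\frac{a^\top\Sigma a}{A}\Big)\le\partial_\tau V.$$
Taking $K=I$ in (16) gives $\sum_{i<j}w_{ij}=\frac12\sum_ix_i^2\partial_{ii}V$. Since $w_{ij}\ge0$, we can combine these two relations with (15) and (16):
$$\frac12\sum_{i,j}K(\Sigma)_{ij}x_ix_j\partial_{ij}V
=\sum_{i<j}w_{ij}\,m^2(e^s-e^{s\Sigma_{ij}})
\le\alpha\,\partial_\tau V+\frac\beta2\sum_ix_i^2\partial_{ii}V.\tag{17}$$

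*A supermartingale.* Define $W(\tau,b,x)=\mathbb EV(\tau,x\circ\zeta_b)$. The bound $A\le\sum_i\pi_ix_i/\sqrt{2\pi\tau}$ allows differentiation under the expectation. Itô's formula for independent geometric Brownian motions gives $\partial_bW=\frac12\sum_ix_i^2\partial_{ii}W$. Averaging (17) therefore yields
$$\frac12\sum_{i,j}K(\Sigma)_{ij}x_ix_j\partial_{ij}W\le\alpha\,\partial_\tau W+\beta\,\partial_bW.$$

Fix a control in (5), let $M(t)$ be the stochastic integral up to time $t$, and put $\mathcal X_i(t)=e^{M_i(t)-vt/2}$. These are martingales, with
$$d\langle\mathcal X_i,\mathcal X_j\rangle=\mathcal X_i\mathcal X_jK(\Sigma_t)_{ij}\,dt.$$
By Itô's formula, $W((1-t)\alpha,(1-t)\beta,\mathcal X(t))$ is a nonnegative local supermartingale on $[0,1)$, hence a supermartingale.

Jensen's inequality gives $W(\tau,b,x)\ge F(x)$. So $\mathbb EF(\mathcal X(t))\le W(\alpha,\beta,\mathbf 1)=U(\alpha,\beta)$ for $t<1$. Fatou's lemma extends this to $t=1$, which proves (b).

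**(c)** Equations (7) and (14) give $\gamma^{\rm pair}\to V(v,\mathbf 1)=U(v,0)$.

Put $\alpha=m^2s$ and $\beta=v-\alpha$, both positive. Let $\lambda^*$ be the minimizer for $V(v,\mathbf 1)$. Evaluate the objective defining $V(\alpha,\zeta_\beta)$ at $\lambda^*$. Its expectation over $\zeta_\beta$ is $V(v,\mathbf 1)$, because Gaussian variances add.

However, $\lambda^*$ minimizes this objective only if $\sum_ic_i\Phi(d_i)=1$. That sum is strictly increasing in the first coordinate of $\zeta_\beta$, which is independent of the others and has a density. So $\lambda^*$ is almost surely not the minimizer, and $U(\alpha,\beta)<V(v,\mathbf 1)$.

**(d)** The variable $\log\Lambda(t)$ is a shifted compound Poisson variable with jumps $\log(1+q\xi/(1-q))$. Taylor expansion shows that its mean tends to $-m^2e^s/2$ and its variance tends to $m^2e^s$. The third moment of its jump measure is $O(tq^3)$, which tends to zero.

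So $\Lambda(t)$ converges in law to a mean-one lognormal variable with log-variance $m^2e^s$. As in B.5, the convergence holds in $L^1$ under a suitable coupling, and hence $\Psi(t)\to U(0,m^2e^s)$. Finally, $\mathbb P[\mathrm{Poisson}(t)\ge T]\to1$ by Chebyshev's inequality. ∎
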